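\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{Sharp Operator Inequalities Between Two Classes of Risk-sensitive Criteria for Stable Linear Quantum Stochastic Systems}
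\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares two risk-sensitive costs for stable open quantum harmonic oscillators: the mean square of a time-ordered exponential (TOE) and the quadratic-exponential functional (QEF). By a formal Lie-algebraic computation, Vladimirov, Petersen and James expressed the first as a QEF with a different, implicitly defined weight. We show that their equations can cease to be solvable. We then prove the correspondence as an identity of self-adjoint operators, on arbitrary horizons, whenever the driving quadratic form is integrable and has nonnegative real part. A closed formula for the weight leads to operator inequalities between the two criteria with the same nonnegative penalty. Let $\theta$ be the risk-sensitivity parameter and $\gamma$ the $H_\infty$ gain of the weighted commutator kernel. In every state and on every horizon, the TOE cost is at least the QEF with parameter $\theta/(1+\theta^2\gamma^2)$. If $\theta\gamma<3/4$, it is at most the QEF with another explicit parameter. Among bounds which depend only on $\theta,\gamma$ and hold in all states and on all horizons, both parameters and the threshold $3/4$ are optimal.
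\end{abstract}

\section{Introduction}

Linear quantum control deals with open quantum harmonic oscillators (OQHOs), whose variables obey linear quantum stochastic differential equations \cite{HP,JNP}. The values of these variables at different times do not commute. As a result, the classical exponential-of-integral cost has more than one quantum version.

The version due to James \cite{J04,J05} (see also \cite{YB}) is the mean square $E_\theta(t)$ of a time-ordered exponential (TOE) $R_\theta(t)$. It is suited to dynamic programming. The quadratic-exponential functional (QEF) $\Xi_\theta(t)$ of \cite{VPJa} is the moment-generating function of an integrated quadratic penalty $\varphi(t)$. It controls the tails of $\varphi(t)$ and the worst-case mean of $\varphi(t)$ under relative entropy uncertainty \cite{VPJb}. For Gaussian states, it can be computed in the frequency domain and in state space \cite{VPJ21,VP22}.

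In order to transfer such properties between the criteria, Vladimirov, Petersen and James \cite[Section 6]{VPJ19} considered a TOE $R$ driven by a quadratic function $\phi_{F_t}$ of the system variables, where $F_t$ is a complex matrix-valued measure. Their main theorem asserts that $R(t)^\dagger R(t)=e^{\phi_{N_t}}$ for a real measure $N_t$. This measure is specified by differential equations for the exponentials of $N_t$ and of an auxiliary complex measure $G_t$. The argument rests on the Baker--Campbell--Hausdorff--Dynkin formula, and does not address the existence of these logarithms or the domains of the operators. Also, $\phi_{N_t}$ is in general not a multiple of $\varphi(t)$, so the theorem does not compare $E_\theta$ with $\Xi_\theta$.

We strengthen this theorem in both respects. Theorem~\ref{th:global} proves the identity on arbitrary horizons, with an explicit nonnegative $N_t$ and without $G_t$. Its hypothesis is necessary and sufficient for the inverse TOE to exist as a bounded family, and holds for all integrable $F$ with $\Re F_t\succeq0$. Without any sign condition, we prove a local version. Examples show that $G_t$ need not exist even if $\Re F_t\succeq 0$, and that $N_t$ need not exist for indefinite $F_t$. Our main result, Theorem~\ref{th:main}, turns the correspondence into the operator inequalities
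\begin{equation}\label{intro}
 e^{\theta_-\varphi(t)}\preceq R_\theta(t)^\dagger R_\theta(t)\preceq e^{\theta_+\varphi(t)},\qquad t\ge0,
\end{equation}
for stable OQHOs with a nonnegative quadratic penalty on the current variables. The parameters $\theta_\pm$ depend only on $\theta$ and an $H_\infty$ gain $\gamma$. The lower bound always holds, and the upper bound holds for $\theta\gamma<3/4$. Neither parameter can be improved as a function of $\theta,\gamma$. For $\theta\gamma\ge3/4$, there are one-mode oscillators for which no finite $\theta_+$ exists.

The algebra behind these results has a long history. Polar decompositions of contractions in an indefinite metric go back to Potapov \cite{Pot} and Olshanski \cite{Ol}, and their quantization is the oscillator semigroup \cite{Howe,Hor}. For finitely many modes, time-dependent accretive quadratic generators are treated in \cite{PS}, and polar decompositions in \cite{DK}, \cite[Theorem 2.1]{AB} and \cite[Theorem 4.4]{GRT}. Bounded intertwiners are characterized in \cite{Gia}. Infinite-dimensional semigroups of this kind are studied in \cite{Ner,MN}. Theorem~\ref{th:global} is a time-dependent counterpart of these decompositions for infinitely many modes, within the class of measures used in \cite{VPJ19}. Likewise, the order criterion of Theorem~\ref{th:order} has a finite-mode predecessor: the max-relative entropy of faithful Gaussian states with strictly ordered covariance matrices is finite \cite[Theorem 24]{SLW}. The hyperbolic tangent of the commutator kernel appears for the QEF in \cite{VPJ21}. To our knowledge, the formula \eqref{Mtoe} for the TOE, the inequalities \eqref{intro} and their sharpness are new.

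Sections~\ref{sec:oqho} and \ref{sec:cost} fix the model and the criteria. Section~\ref{sec:quad} realizes quadratic functions as closed operators, and Section~\ref{sec:impl} develops a calculus which replaces the Dynkin formula. Section~\ref{sec:corr} proves the correspondence. Section~\ref{sec:order} describes its behaviour under the operator order. Section~\ref{sec:spec} establishes \eqref{intro} and its optimality, and Section~\ref{sec:conc} concludes.

\section{Open quantum harmonic oscillators}\label{sec:oqho}

We use the model of \cite{VPJ19}. For even $k$, let $J_k:=\left[\begin{smallmatrix}0&I_{k/2}\\-I_{k/2}&0\end{smallmatrix}\right]$. A vector $X$ of $n$ system variables is driven by a vector $W$ of $m$ quantum Wiener processes, with $n,m$ even:
\begin{equation}\label{qsde}
 dX=AX\,dt+B\,dW,\qquad A\Theta+\Theta A^\rT+BJ_mB^\rT=0 .
\end{equation}
The matrices are real, $\Theta$ is antisymmetric and nonsingular, and $A$ is Hurwitz throughout. The initial variables generate a strongly continuous Weyl system on a separable space $\fH_0$, with $[X(0),X(0)^\rT]=2i\Theta$. The process $W$ acts on a Fock space $\mathfrak F$, with $[W(s),W(t)^\rT]=2i\min(s,t)J_m$. On $\fH:=\fH_0\otimes\mathfrak F$, the canonical commutation relations (CCRs) at two times are
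\[
 [X(s),X(t)^\rT]=2i\Lambda(s-t),\qquad \Lambda(\tau)=-\Lambda(-\tau)^\rT=e^{\tau A}\Theta\quad(\tau\ge0).
\]

The corresponding complex phase space is $\fS:=\C^n\oplus L^2(\R_+,\C^m)$. On it, we use complex conjugation $\overline{(\cdot)}$, transposition $(\cdot)^\rT$ and their composition $(\cdot)^*$. The adjoint on $\fH$ is $(\cdot)^\dagger$, and inner products are antilinear in the first argument. Choose a real $\Gamma$ with $\Gamma J_n\Gamma^\rT=\Theta$. For $z=(z_0,z_1)\in\fS$, put
\[
 \Phi(z):=z_0^\rT\Gamma^{-1}X(0)+\int_0^\infty z_1(\tau)^\rT dW(\tau).
\]
Then
\begin{equation}\label{ccr}
 [\Phi(y),\Phi(z)]=\tfrac12y^\rT Hz,\qquad H:=4i(J_n\oplus J_m).
\end{equation}
Here, $H=H^*=-H^\rT=-\overline H$, and $H/4$ is unitary. Each $z$ specifies a classical trajectory
\[
 x_z(t):=C(t)z:=e^{tA}\Gamma z_0+\int_0^te^{(t-\tau)A}Bz_1(\tau)\,d\tau .
\]
The real operators $C(t):\fS\to\C^n$ are uniformly bounded and norm continuous in $t$, and
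\begin{equation}\label{CHC}
 v^\rT X(t)=\Phi(C(t)^\rT v),\qquad C(s)HC(t)^\rT=4i\Lambda(s-t).
\end{equation}

By the Stone--von Neumann theorem, $\fH$ is a Fock space tensored with a multiplicity space, and each $\Phi(z)$ is the sum of a creation and an annihilation operator. Let $\cN$ be the number operator, $\cD_k$ its spectral subspace for $\{0,\dots,k\}$, and $\cD:=\bigcup_k\cD_k$. The standard Fock space estimate reads
\begin{equation}\label{fock}
 \Phi(z)\cD_k\subset\cD_{k+1},\qquad \|\Phi(z)\xi\|\le2\sqrt{k+1}\,\|z\|\|\xi\|,\qquad\xi\in\cD_k .
\end{equation}

\section{Quantum risk-sensitive cost functionals}\label{sec:cost}

Let $\Pi\succeq0$ be a real symmetric matrix of order $n$, and let $\theta>0$. The integrated penalty and the TOE are
\[
 \varphi(t):=\int_0^tX(s)^\rT\Pi X(s)\,ds,\qquad
 \dot R_\theta(t)=\tfrac\theta2X(t)^\rT\Pi X(t)R_\theta(t),\quad R_\theta(0)=I .
\]
Section~\ref{sec:corr} constructs $R_\theta(t)$ as the closure of the solution operator of this equation. The two criteria are
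\begin{equation}\label{costs}
 E_\theta(t):=\bE\big(R_\theta(t)^\dagger R_\theta(t)\big),\qquad \Xi_\theta(t):=\bE e^{\theta\varphi(t)} .
\end{equation}
The state can be any density operator $\rho$ on $\fH$. If $\rho$ has nonzero eigenvalues $p_l$ with orthonormal eigenvectors $\xi_l$, and $\mathcal A\succeq0$ is self-adjoint, then $\bE\mathcal A:=\sum_lp_l\|\mathcal A^{1/2}\xi_l\|^2$. The norm is taken to be $+\infty$ outside the domain.

We write $\mathcal A\preceq\mathcal B$ if $\|\mathcal A^{1/2}\xi\|\le\|\mathcal B^{1/2}\xi\|$ for all $\xi\in\fH$. This means precisely that $\bE\mathcal A\le\bE\mathcal B$ in every state. For $\mathcal A,\mathcal B\succeq I$, it is equivalent to $\mathcal B^{-1}\preceq\mathcal A^{-1}$ \cite[Chapter VI, \S2]{Kato}.

\section{Quadratic functions of system variables as closed operators}\label{sec:quad}

Let $\cQ$ be the space of symmetric ($Q^\rT=Q$) trace class operators on $\fS$, with the trace norm $\|\cdot\|_1$. We write $Q=\Re Q+i\Im Q$, where $\Re Q:=(Q+\overline Q)/2$. The positive semi-definite elements of $\cQ$ are real and form a cone $\cQ_+$. For $Q=\sum_ly_lz_l^\rT\in\cQ$ with $\sum_l\|y_l\|\|z_l\|<\infty$, define
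\[
 \phi_Q:=\sum_l\Phi(y_l)\Phi(z_l)\quad\text{on }\cD .
\]
The trace class is a projective tensor product. Hence, by \eqref{fock}, $\phi_Q$ does not depend on the expansion, and its norm on $\cD_k$ is at most $4(k+2)\|Q\|_1$.

A $\C^{n\times n}$-valued measure $Q$ on $\R_+^2$ of finite total variation $\|Q\|_{\rm TV}$ \emph{represents} the trace class operator
\begin{equation}\label{meas}
 \int_{\R_+^2}C(\sigma)^\rT Q(d\sigma\times d\tau)C(\tau),
\end{equation}
which we denote by the same letter. The measure is called symmetric if $Q(\Delta_1\times\Delta_2)=Q(\Delta_2\times\Delta_1)^\rT$. In that case, \eqref{CHC} gives
\[
 \phi_Q=\int_{\R_+^2} X(\sigma)^\rT Q(d\sigma\times d\tau)X(\tau),
\]
which is the quadratic function of \cite{VPJ19}. The Hamiltonian kernel $4i\Lambda Q$ of that paper maps $x_z$ to $x_{HQz}$, so $H$ plays the role of $4i\Lambda$. The condition $Q\succeq0$ requires nonnegativity only along the trajectories $x_z$.

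An invertible operator $g$ on $\fS$ is \emph{symplectic} if $g^\rT H^{-1}g=H^{-1}$. The Lie algebra $\fg:=H\cQ$ consists of the trace class operators $a$ with $a^\rT H^{-1}+H^{-1}a=0$. It is invariant under conjugation by symplectic operators. The involution $g^\star:=Hg^*H^{-1}$ reverses products, and
\begin{equation}\label{star}
 g^\star=\overline g^{\,-1}\quad\text{for symplectic }g,\qquad a^\star=-\overline a\quad\text{for }a\in\fg .
\end{equation}
Put $\phi[a]:=\phi_{H^{-1}a}$ and $\Psi(z):=\Phi(H^{-1}z)$. From \eqref{ccr} we get $[\phi_Q,\Phi(z)]=\Phi(QHz)$, and then $[\phi_Q,\phi_P]=\phi_{QHP-PHQ}$, as in \cite[Section 5]{VPJ19}. Thus, on $\cD$,
\begin{equation}\label{lie}
 [\phi[a],\phi[b]]=\phi[ab-ba],\qquad[\phi[a],\Psi(z)]=\Psi(az),\qquad[\Psi(y),\Psi(z)]=-\tfrac12y^\rT H^{-1}z .
\end{equation}
Since $\phi[a]$ maps $\cD_k$ into $\cD_{k+2}$ with norm at most $(k+2)\|a\|_1$,
\begin{equation}\label{prod}
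 \|\phi[a_1]\cdots\phi[a_j]\xi\|\le2^j\frac{(k+j)!}{k!}\|a_1\|_1\cdots\|a_j\|_1\|\xi\|,\qquad\xi\in\cD_k .
\end{equation}
From now on, $\phi[a]$ and $\Psi(z)$ denote the closures. The next lemma is a standard Friedrichs mollifier argument.

\begin{lemma}\label{lem:core}
We have $\phi[a]^\dagger=\phi[a^\star]$ and $\Psi(z)^\dagger=-\Psi(\overline z)$, including the domains. In particular, $\phi_Q$ is self-adjoint for real $Q\in\cQ$, and $\phi_Q\succeq0$ for $Q\in\cQ_+$.
\end{lemma}

\begin{proof}
The identities hold on $\cD$. Let $\mathcal O$ be one of these operators on $\cD$, and let $\mathcal O'$ be its formal adjoint on $\cD$. Write $\mathcal O=\sum_{|r|\le2}\mathcal O_r$, where $\mathcal O_r$ maps the $k$th eigenspace of $\cN$ into the $(k+r)$th, with norm $O(k+2)$. Let $P_j:=\chi(\cN/j)$, where $\chi(x):=\min(1,\max(2-x,0))$.

On the $k$th eigenspace, $[P_j,\mathcal O_r]$ equals $\mathcal O_r$ times a number of modulus at most $2/j$, which vanishes unless $j-2\le k\le2j+2$. Therefore, the commutators $[P_j,\mathcal O]$ are uniformly bounded and tend strongly to zero. If $\xi$ lies in the domain of $\mathcal O'^\dagger$, then $P_j\xi\in\cD$, and testing against $\cD$ gives
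\[
 \mathcal OP_j\xi=P_j\mathcal O'^\dagger\xi-[P_j,\mathcal O]\xi\longrightarrow\mathcal O'^\dagger\xi .
\]
So $\mathcal O'^\dagger$ is the closure of $\mathcal O$. Finally, any $Q\in\cQ_+$ has an expansion $\sum_l y_ly_l^\rT$ with real $y_l$, whence $\phi_Q=\sum_l\Phi(y_l)^2\succeq0$ on the core $\cD$.
\end{proof}

\begin{lemma}\label{lem:spec}
Let $0\preceq P\preceq Q$ be Hermitian trace class operators on $\fS$.
\begin{enumerate}
\item[(a)] The spectrum $\spec(HQ)=\spec(Q^{1/2}HQ^{1/2})$ is real, and its convex hull contains $\spec(HP)$.
\item[(b)] Let $f(x)=xf_1(x)$, where $f_1$ is holomorphic near $\spec(HQ)$ and nonnegative on it. Then $H^{-1}f(HQ)\succeq0$. If, in addition, $Q$ is real and $f$ is odd, then $H^{-1}f(HQ)\in\cQ_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two spectra in (a) have the same nonzero points, and both contain $0$ by compactness. By the Douglas lemma \cite{Dou}, $P^{1/2}=\Omega Q^{1/2}$ for a contraction $\Omega$. Then $P^{1/2}HP^{1/2}=\Omega Q^{1/2}HQ^{1/2}\Omega^*$, which gives the inclusion. Part (b) follows from
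\[
 H^{-1}f(HQ)=Q^{1/2}f_1(Q^{1/2}HQ^{1/2})Q^{1/2},
\]
because, for real $Q$, complex conjugation changes the sign of $Q^{1/2}HQ^{1/2}$.
\end{proof}

\section{Implementation of complex symplectic paths}\label{sec:impl}

Time now ranges over a compact interval $[0,t_*]$. An absolutely continuous function will mean an indefinite Bochner integral, and differential equations are understood in integral form. The following uniqueness lemma uses the method of analytic vectors \cite{Nel}. It needs no dissipativity.

\begin{lemma}\label{lem:uniq}
Let $a_t\in\fg$ be integrable in the trace norm. Let $\ell_t$ be linear functionals on $\cD$ whose norms $m_k(t)$ on $\cD_k$ are at most $c(k+2)$, and let $\frac d{dt}\ell_t(\xi)=\ell_t(\phi[a_t]\xi)$ for all $\xi\in\cD$. If $\ell_s=0$ for one $s$, then $\ell_t=0$ for all $t$.
\end{lemma}

\begin{proof}
We have $m_k(t)\le(k+2)\big|\int_s^t\|a_u\|_1m_{k+2}(u)\,du\big|$. With $\alpha:=\big|\int_s^t\|a_u\|_1du\big|$, iteration gives
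\[
 m_k(t)\le c(k+2j+2)\binom{k+j}{j}(2\alpha)^j .
\]
If $\alpha<1/2$, this tends to zero as $j\to\infty$, for every $k$. Finitely many such intervals cover $[0,t_*]$.
\end{proof}

By a \emph{path} we mean a family of symplectic operators $g_t$ such that $g_0=I$ and $g_t-I$ is absolutely continuous in the trace norm. Then $g_t^{-1}\dot g_t\in\fg$. A uniformly bounded family of operators $Z_t$ on $\fH$ \emph{implements} the path if $Z_0=I$ and
\begin{equation}\label{impl}
 \frac d{dt}Z_t\xi=Z_t\,\phi[g_t^{-1}\dot g_t]\,\xi,\qquad\xi\in\cD .
\end{equation}

\begin{lemma}\label{lem:calc}
Let $Z,Z'$ implement paths $g,g'$.
\begin{enumerate}
\item[(a)] $Z$ is the only family implementing $g$, and $Z_t\ne0$ for all $t$.
\item[(b)] $Z_t\phi[b]\subset\phi[g_tbg_t^{-1}]Z_t$ and $Z_t\Psi(z)\subset\Psi(g_tz)Z_t$ for all $b\in\fg$, $z\in\fS$.
\item[(c)] $Z^\dagger$ implements $g^\star$, and $ZZ'$ implements $gg'$.
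\end{enumerate}
Furthermore, there are two sources of implementing families.
\begin{enumerate}
\item[(d)] Every real path is implemented by unitary operators.
\item[(e)] If $N_t\in\cQ_+$ is absolutely continuous, then $Z_t=e^{-\phi_{N_t}}$ and $g_t=e^{-HN_t}$ satisfy \eqref{impl}, whatever the value of $N_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a:=g^{-1}\dot g$. The product rules used below follow from the integral equations by the Fubini theorem.

(a) Apply Lemma~\ref{lem:uniq} to the matrix elements of the difference of two implementing families. Applied to $\ip\eta{Z_t\,\cdot}$, the same lemma shows that $Z_t=0$ would force $Z_0=0$.

(b) Fix $\eta\in\cD$ and put $b_t:=g_t^{-1}bg_t$, so that $\dot b_t=b_ta_t-a_tb_t$. The functionals
\[
 \ell_t(\xi):=\ip\eta{Z_t\phi[b_t]\xi}-\ip{\phi[b]^\dagger\eta}{Z_t\xi}
\]
vanish at $t=0$. By \eqref{lie}, $\phi[a_t]\phi[b_t]+\phi[\dot b_t]=\phi[b_t]\phi[a_t]$ on $\cD$, so that $\dot\ell_t(\xi)=\ell_t(\phi[a_t]\xi)$. Lemma~\ref{lem:uniq} gives $\ell_t=0$. By Lemma~\ref{lem:core}, $Z_t\xi$ therefore lies in the domain of $\phi[b]$, and $\phi[b]Z_t\xi=Z_t\phi[b_t]\xi$. This extends to the domain of $\phi[b_t]$ by closure. The proof for $\Psi$ is the same, with $g_t^{-1}z$ in place of $b_t$.

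(c) For $\xi,\eta\in\cD$, part (b) gives
\[
 \frac d{dt}\ip\eta{Z^\dagger\xi}=\ip{Z\phi[a]\eta}\xi=\ip{\phi[\dot gg^{-1}]Z\eta}\xi=\ip\eta{Z^\dagger\phi[(\dot gg^{-1})^\star]\xi}.
\]
Since $(\dot gg^{-1})^\star=(g^\star)^{-1}\dot g^\star$, this is the weak form of \eqref{impl} for $Z^\dagger$ and $g^\star$. The integrand is weakly measurable with integrable norm, and $\fH$ is separable, so the strong form follows. Next,
\[
 \frac d{dt}\ip{Z^\dagger\eta}{Z'\xi}=\ip{\phi[\dot gg^{-1}]^\dagger\eta}{ZZ'\xi}+\ip\eta{ZZ'\phi[g'^{-1}\dot g']\xi}.
\]
Two applications of (b) turn the first term into $\ip\eta{ZZ'\phi[(gg')^{-1}\dot gg']\xi}$. The sum is the required expression for $gg'$.

(d) For a real path, $\phi[a_t]$ is skew-adjoint by \eqref{star} and Lemma~\ref{lem:core}. If $\int_s^t\|a_u\|_1du<1/2$ and $\xi\in\cD$, then by \eqref{prod} the Dyson series
\[
 U(s,t)\xi:=\sum_{j\ge0}\int_{s<s_1<\dots<s_j<t}\phi[a_{s_1}]\cdots\phi[a_{s_j}]\xi\,ds_1\cdots ds_j
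\]
converges absolutely, and still does so after any $\phi[b]$ is applied termwise. Hence,
\[
 \partial_tU(s,t)\xi=U(s,t)\phi[a_t]\xi,\qquad\partial_sU(s,t)\xi=-\phi[a_s]U(s,t)\xi .
\]
By the second equation, $\|U(s,t)\xi\|$ does not depend on $s$, so $U(s,t)$ extends to an isometry. Take a sufficiently fine partition $0=t_0<t_1<\cdots$. By the first equation, the isometries $Z_t:=U(t_0,t_1)\cdots U(t_l,t)$, $t\in[t_l,t_{l+1}]$, implement $g$. By (c), $ZZ^\dagger$ implements $gg^\star=I$. Thus, $ZZ^\dagger=I$ by (a).

(e) For a fixed $N\in\cQ_+$, the contraction semigroup $e^{-u\phi_N}$ implements $e^{-uHN}$. By (b), it maps $\cD$ into the domain of every $\phi[b]$. For $N'\in\cQ_+$ and $\xi\in\cD$, we may therefore differentiate $e^{-(1-u)\phi_{N'}}e^{-u\phi_N}\xi$ in $u$. Using (b) again, we obtain the Duhamel formula
\[
 e^{-\phi_{N'}}\xi-e^{-\phi_N}\xi=-\int_0^1e^{-(1-u)\phi_{N'}}e^{-u\phi_N}\phi\big[e^{uHN}H(N'-N)e^{-uHN}\big]\xi\,du .
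\]
It shows that $N\mapsto e^{-\phi_N}\xi$ is Lipschitz on bounded subsets of $\cQ_+$. Consequently, $N\mapsto e^{-\phi_N}$ is strongly continuous, and $e^{-\phi_{N_t}}\xi$ is absolutely continuous. At each point where $N_t$ is differentiable, dominated convergence gives the derivative $e^{-\phi_N}\phi[a]\xi$ with
\[
 a=-\int_0^1e^{uHN}H\dot Ne^{-uHN}du=e^{HN}\frac d{dt}e^{-HN}.\qedhere
\]
\end{proof}

Boundedness of an implementing operator restricts the path. The following lemma will give the converse statements in Theorems~\ref{th:global} and \ref{th:order}.

\begin{lemma}\label{lem:liou}
Let $Z,g$ be the values, at one time, of an implementing family and its path. Suppose that $Z=e^{-\phi_N/2}\Omega$, where $N\in\cQ_+$ and $\Omega$ is bounded. Then
\begin{equation}\label{liou}
 H^{-1}e^{HN}\preceq(g^{-1})^*H^{-1}g^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y:=e^{-\phi_N/2}$. By Lemma~\ref{lem:calc}(b), $\Psi(y)Y=Y\Psi(e^{HN/2}y)$ on $\cD$. Hence, the dense subspace $Y\cD$, like $\cD$, is invariant under all $\Psi(y)$ and carries the CCRs in \eqref{lie}. By \eqref{fock}, a product $\Psi(y_1)\cdots\Psi(y_j)$ applied to a fixed vector of either subspace has norm at most $c^{j+1}\sqrt{j!}\,\|y_1\|\cdots\|y_j\|$.

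Fix $z\in\fS$ and put $z':=e^{HN/2}gz$, $\mathfrak a:=\Psi(z)$, $\mathfrak b:=\Psi(z')$. Then
\[
 d:=[\mathfrak a,\mathfrak a^\dagger]=-\tfrac12z^*H^{-1}z,\qquad d':=[\mathfrak b,\mathfrak b^\dagger]=-\tfrac12z'^*H^{-1}z' .
\]
Since $\overline{z'}=e^{-HN/2}\overline{gz}$, we have $\mathfrak b^\dagger Y=Y\Psi(gz)^\dagger$ on $\cD$. Together with $Z\Psi(z)\subset\Psi(gz)Z$ and $Z=Y\Omega$, this gives
\begin{equation}\label{weak}
 \ip{\mathfrak b^\dagger\eta}{\Omega\xi}=\ip\eta{\Omega\mathfrak a\xi},\qquad\eta\in Y\cD,\quad\xi\in\cD .
\end{equation}

For such $\xi,\eta$ and $\lambda\in\C$, apply the unitary Weyl operators to form
\[
 \xi_\lambda:=e^{\lambda\mathfrak a^\dagger-\overline\lambda\mathfrak a}\xi,\qquad\eta_\lambda:=e^{\lambda\mathfrak b^\dagger-\overline\lambda\mathfrak b}\eta .
\]
By the bound above, these vectors are given by their exponential series. We may differentiate the series, apply field operators to them and use \eqref{weak} termwise. The CCRs yield
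\[
 \partial_{\overline\lambda}\xi_\lambda=(-\mathfrak a+\tfrac12\lambda d)\xi_\lambda,\qquad\partial_\lambda\eta_\lambda=(\mathfrak b^\dagger-\tfrac12\overline\lambda d')\eta_\lambda .
\]
By \eqref{weak}, the bounded function $f(\lambda):=\ip{\eta_\lambda}{\Omega\xi_\lambda}$ satisfies $\partial_{\overline\lambda}f=\frac12(d-d')\lambda f$. So $e^{-(d-d')|\lambda|^2/2}f(\lambda)$ is entire.

If $d>d'$, the Liouville theorem gives $f(0)=0$ for all $\xi,\eta$. Then $\Omega=0$, contrary to Lemma~\ref{lem:calc}(a). Hence, $z'^*H^{-1}z'\le z^*H^{-1}z$ for all $z$. This is \eqref{liou}, because $(e^{HN/2})^*H^{-1}e^{HN/2}=H^{-1}e^{HN}$.
\end{proof}

\section{A global correspondence between TOE-based and quadratic-exponential functions}\label{sec:corr}

Let $F:[0,t_*]\to\cQ$ be Bochner integrable. This covers every family of symmetric measures $F_t$ which is setwise measurable in $t$ and has $\int\|F_t\|_{\rm TV}dt<\infty$. Indeed, the finite rank compressions of \eqref{meas} are then measurable and converge in the trace norm. We call such a family \emph{integrable}, and \emph{nonanticipative} if $F_t$ is supported in $[0,t]^2$.

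The TOE $R(t)$ driven by $F$ is meant to be the solution operator of
\begin{equation}\label{ode}
 \dot\xi_t=\tfrac12\phi_{F_t}\xi_t .
\end{equation}
A solution is an absolutely continuous function which lies in the domain of $\phi_{F_t}$ and satisfies \eqref{ode} for almost all $t$. Since $R(t)$ is unbounded, we work with its inverse. We call the TOE \emph{regular} on $[0,t_*]$ if there are uniformly bounded operators $V_t$ with
\begin{equation}\label{V}
 \frac d{dt}V_t\xi=-\tfrac12V_t\phi_{F_t}\xi\quad(\xi\in\cD),\qquad V_0=I,
\end{equation}
and we then put $R(t):=V_t^{-1}$. Parts (a) and (c) of the theorem below justify this definition. On the phase space, let
\begin{equation}\label{SD}
 \dot S_t=\tfrac12HF_tS_t,\quad S_0=I,\qquad T_t:=\overline S_t^{\,-1}S_t,\qquad D_t:=\int_0^tS_s^*(\Re F_s)S_s\,ds .
\end{equation}
These objects exist for every $F$. In this notation, the theorem of \cite{VPJ19} asks for $G_t$ and a real $N_t$ with $e^{HG_t}=S_t$ and $e^{HN_t}=T_t$.

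\begin{theorem}\label{th:global}
The TOE is regular on $[0,t_*]$ if and only if $D_t\succeq0$ for all $t\in[0,t_*]$. In particular, it is regular if $\Re F_t\succeq0$ almost everywhere, for any $\Im F$ and any $t_*$. In the regular case, the following hold.
\begin{enumerate}
\item[(a)] The spectrum of $T_t$ is positive, and
\begin{equation}\label{N}
 N_t:=H^{-1}\ln T_t=\int_0^1D_t(I+uHD_t)^{-1}du
\end{equation}
belongs to $\cQ_+$. There are unitary operators $U_t$ such that, including the domains,
\begin{equation}\label{polar}
 R(t)=U_te^{\phi_{N_t}/2},\qquad R(t)^\dagger R(t)=e^{\phi_{N_t}} .
\end{equation}
The last identity determines the real operator $N_t\in\cQ$ uniquely. Moreover,
\[
 \frac d{dt}e^{HN_t}=\overline S_t^{\,-1}H(\Re F_t)S_t .
\]
\item[(b)] If $F$ is an integrable family of symmetric measures, then $N_t$ is represented by a real symmetric measure of finite total variation. If $F$ is nonanticipative, this measure can be chosen with support in $[0,t]^2$.
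\item[(c)] Every solution of \eqref{ode} satisfies $\xi_t=R(t)\xi_0$. If $\Re F\succeq0$ almost everywhere, the initial values of the solutions on $[0,t]$ form a core for $R(t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The operators $S_t$ form a path, and \eqref{V} says that $V$ implements $S^{-1}$. Differentiation and \eqref{star} give
\begin{equation}\label{TD}
 D_t=S_t^*H^{-1}S_t-H^{-1},\qquad T_t=S_t^\star S_t=I+HD_t .
\end{equation}
If $V$ exists, Lemma~\ref{lem:liou} with $N=0$ shows that $D_t\succeq0$.

Conversely, let $D_t\succeq0$ for all $t$. By Lemma~\ref{lem:spec}(a), $T_t$ has the same spectrum as the Hermitian operator $I+D_t^{1/2}HD_t^{1/2}$. The least point of this spectrum is continuous in $t$ and equals $1$ at $t=0$. It never vanishes, since $T_t$ is invertible. So all these spectra lie in one compact subset of $(0,\infty)$.

The Cauchy integral for the logarithm now shows that $N_t$ is absolutely continuous in the trace norm, with $N_0=0$. The second formula in \eqref{N} comes from $\ln(1+x)=\int_0^1x(1+ux)^{-1}du$. By Lemma~\ref{lem:spec}(b), $N_t\succeq0$. Since $\overline T_t=T_t^{-1}$ and $\overline H=-H$, the operator $N_t$ is real. Hence, $N_t\in\cQ_+$.

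The path $O_t:=S_te^{-HN_t/2}$ satisfies $O_t^\star O_t=I$, so it is real by \eqref{star}. By Lemma~\ref{lem:calc}(d), it is implemented by unitary operators $U_t$. By parts (c) and (e) of that lemma,
\[
 V_t:=e^{-\phi_{N_t}/2}U_t^\dagger
\]
implements $e^{-HN_t/2}O_t^{-1}=S_t^{-1}$. So the TOE is regular, and $V$ is unique by Lemma~\ref{lem:calc}(a). The operator $V_t$ is injective with dense range, and inversion gives \eqref{polar}. The operator $e^{\phi_N}$ determines $\phi_N$, which determines $N$ by \eqref{lie}. The evolution equation is the derivative of \eqref{TD}. This proves the equivalence and (a).

(b) Let $\mathcal M$ be the space of operators represented by measures of finite total variation, not necessarily symmetric. In the nonanticipative case, we require their support to lie in $[0,t]^2$. This space is invariant under conjugation and transposition. If $Q_1,Q_2\in\mathcal M$ and $\Omega$ is a bounded operator on $\fS$, then $Q_1\Omega Q_2\in\mathcal M$. Indeed, it is represented by
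\[
 \int_{(u,v)\in\R_+^2}Q_1(d\sigma\times du)\,C(u)\Omega C(v)^\rT\,Q_2(dv\times d\tau),
\]
whose total variation is at most $c\|\Omega\|\|Q_1\|_{\rm TV}\|Q_2\|_{\rm TV}$, with $c$ depending only on the OQHO.

Consider the Dyson series
\[
 P:=H^{-1}(S_t-I)=\sum_{j\ge1}2^{-j}\int_{t>s_1>\dots>s_j>0}F_{s_1}HF_{s_2}\cdots HF_{s_j}\,ds_1\cdots ds_j .
\]
Its $j$th term is represented by a setwise integral of measures, with total variation at most $(4c)^{j-1}(\frac12\int_0^t\|F_s\|_{\rm TV}ds)^j/j!$. Hence, $P\in\mathcal M$, and so $D_t=P+P^*+P^*HP\in\mathcal M$. With $f(x):=(\ln(1+x)-x)/x^2$, we get
\[
 N_t=D_t+D_tf(HD_t)HD_t\in\mathcal M .
\]
As $N_t$ is real and symmetric, the real symmetric part of a representing measure also represents it.

(c) Lemma~\ref{lem:calc}(b), (c) give
\begin{equation}\label{Vadj}
 \frac d{dt}V_t^\dagger\eta=-\tfrac12\phi_{F_t}^\dagger V_t^\dagger\eta,\qquad\eta\in\cD .
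\end{equation}
So $\ip{V_t^\dagger\eta}{\xi_t}$ is constant along any solution of \eqref{ode}, which means that $V_t\xi_t=\xi_0$.

If $\Re F\succeq0$, the TOE driven by $u\mapsto\overline F_{t-u}$ is regular too. Let $V'_u$ be its inverse. By \eqref{Vadj}, $\xi_s:=V'^{\dagger}_{t-s}\eta$ solves \eqref{ode} with $\xi_t=\eta$, and hence with $\xi_0=V_t\eta$. Finally, $V_t\cD$ is a core for $V_t^{-1}$, because $V_t$ is bounded and $\cD$ is dense.
\end{proof}

Analytic continuation gives a local form of the identity without any sign condition.

\begin{corollary}\label{cor:local}
If $\int_0^t\|F_s\|_1ds\le1/40$, then $N_t:=H^{-1}\ln T_t$ is a real element of $\cQ$. For each $\xi\in\cD$, the Dyson series of \eqref{ode} with $\xi_0=\xi$ converges, and its sum satisfies $\|\xi_t\|^2=\ip\xi{e^{\phi_{N_t}}\xi}$.
\end{corollary}

\begin{proof}
For complex $|\lambda|<2$, let $F^\lambda:=F+\lambda|\Re F|$, where $|\cdot|$ is the operator modulus. Let $S^\lambda$ be the corresponding operator \eqref{SD} at time $t$. The operator $T^\lambda:=(S^{\overline\lambda})^\star S^\lambda$ is symplectic and holomorphic in $\lambda$. We have
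\[
 \int_0^t\|\tfrac12HF_s^\lambda\|_1ds\le0.15,\qquad\|T^\lambda-I\|_1\le e^{0.3}-1<0.35,\qquad\|\ln T^\lambda\|_1<0.44 .
\]
Also, $\ln T^\lambda\in\fg$, and $N_t$ is real for the same reason as before.

By \eqref{prod}, the Dyson series $\xi_t^\lambda$ and the series $\zeta^\lambda:=\sum_j\phi[\ln T^\lambda]^j\xi/j!$ converge absolutely and uniformly in $\lambda$. The former solves \eqref{ode} for $F^\lambda$. For real $\lambda$, the latter equals $e^{\phi[\ln T^\lambda]}\xi$ by the spectral theorem. For $\lambda\in[1,2)$, we have $\Re F^\lambda\succeq0$, so Theorem~\ref{th:global} gives $\ip{\xi_t^{\overline\lambda}}{\xi_t^\lambda}=\ip\xi{\zeta^\lambda}$. Both sides are holomorphic in $\lambda$, and therefore agree at $\lambda=0$.
\end{proof}

Two examples show that the theorem of \cite{VPJ19} cannot hold globally as stated. Take $n=m=2$, $\Theta=J_2/2$, $A=-I_2$, $B=I_2$ and $\Gamma=I_2/\sqrt2$. Let $F_t$ be the atom of mass $\Pi_t$ at $(0,0)$. Then $S_t=s_t\oplus I$, where $\dot s_t=iJ_2\Pi_ts_t$. The map $z\mapsto x_z$ is injective here, so the kernel equations of \cite{VPJ19} imply $e^{HG_t}=S_t$ and $e^{HN_t}=T_t$.

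\emph{Nonexistence of $G_t$.} Let $\Pi_t=-i\pi I_2$ for $t<1$ and $\Pi_t=\diag(1,0)$ afterwards, so that Theorem~\ref{th:global} applies. For $t>1$,
\[
 s_t=-\begin{bmatrix}1&0\\-i(t-1)&1\end{bmatrix}.
\]
A logarithm $HG_t\in\fg$ would commute with the Riesz projection of $S_t$ onto $\C^2$, and its block there would be traceless. The exponential of a traceless matrix of order two is diagonalizable or unipotent, while $s_t$ is neither.

\emph{Nonexistence of $N_t$.} Let $\Pi_t=\diag(1,0)$ for $t<1$ and $\Pi_t=\diag(0,-1)$ afterwards. For $t\ge1$,
\[
 \overline s_t^{\,-1}s_t=\begin{bmatrix}1&0\\-i&1\end{bmatrix}\begin{bmatrix}1&-2i(t-1)\\0&1\end{bmatrix}\begin{bmatrix}1&0\\-i&1\end{bmatrix}.
\]
This matrix has determinant $1$ and trace $6-4t$, so its eigenvalues are negative for $t>2$. As before, a real $N_t$ would give a traceless logarithm of it with a real determinant $\delta$. The trace would then be $2\cosh\sqrt{-\delta}\ge-2$, which is false for $t>2$.

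\section{Operator order under the correspondence}\label{sec:order}

The exponential is not operator monotone, so inequalities for $N_t$ cannot simply be exponentiated. The appropriate coordinate is the Cayley transform of $e^{HN}$. For $N\in\cQ_+$, put
\begin{equation}\label{M}
 M(N):=2H^{-1}\tanh(\tfrac12HN)=D(I+\tfrac12HD)^{-1},\qquad D:=H^{-1}(e^{HN}-I).
\end{equation}
By Lemma~\ref{lem:spec}(b), $M(N)\in\cQ_+$ and $D\succeq0$.

\begin{theorem}\label{th:order}
For $N,N'\in\cQ_+$, the following are equivalent:
\begin{enumerate}
\item[(a)] $M(N)\preceq M(N')$;
\item[(b)] $e^{\phi_N}\preceq e^{\phi_{N'}}$;
\item[(c)] $e^{\phi_N}\preceq c\,e^{\phi_{N'}}$ for some finite $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a), and let $M_s:=(1-s)M(N)+sM(N')$ for $s\in[0,1]$. By Lemma~\ref{lem:spec}(a), $\spec(HM_s)$ lies in the convex hull of $\spec(HM(N'))$, which is a compact subset of $(-2,2)$. Hence,
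\[
 N_s:=2H^{-1}\artanh(\tfrac12HM_s)
\]
is a smooth curve in $\cQ_+$ from $N$ to $N'$. Its exponential is $T_s:=e^{HN_s}=2(I-\frac12HM_s)^{-1}-I$. Put $k_s:=T_s^{-1/2}(I-\frac12HM_s)^{-1}$. As a real function of $HM_s$, this operator satisfies $k_sH=Hk_s^*$. Therefore,
\[
 T_s^{-1/2}\dot T_sT_s^{-1/2}=k_sH\dot M_sk_s=HP_s,\qquad P_s:=k_s^*\dot M_sk_s\succeq0 .
\]
The left-hand side lies in $\fg$, so $P_s\in\cQ_+$. With $Y_s:=e^{-\phi_{N_s}/2}$ and $\xi\in\cD$, Lemma~\ref{lem:calc}(e), (b) give
\[
 \frac d{ds}\ip\xi{e^{-\phi_{N_s}}\xi}=-\ip{Y_s\xi}{Y_s\phi[\dot T_sT_s^{-1}]\xi}=-\ip{Y_s\xi}{\phi_{P_s}Y_s\xi}\le0 .
\]
Thus, $e^{-\phi_{N'}}\preceq e^{-\phi_N}$, which is (b). Clearly, (b) implies (c).

Assume (c). Then $\Omega:=e^{\phi_N/2}e^{-\phi_{N'}/2}$ is everywhere defined and bounded. Apply Lemma~\ref{lem:liou} with $Z=e^{-\phi_{N'}/2}$ and $g=e^{-HN'/2}$. This gives $D\preceq D'$ for the operators associated with $N,N'$ in \eqref{M}. On the segment $D_s:=(1-s)D+sD'$, Lemma~\ref{lem:spec}(a) gives $\spec(HD_s)\subset(-1,\infty)$. So $r_s:=(I+\frac12HD_s)^{-1}$ exists, and
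\[
 \frac d{ds}(D_sr_s)=r_s^*(D'-D)r_s\succeq0 .
\]
Integration over $[0,1]$ yields (a).
\end{proof}

We now compute this coordinate for both criteria. Fix $t$, and let $F:[0,t]\to\cQ_+$ be integrable. Write $F_s=c_s^\rT c_s$, where $c_s$ is a measurable family of real Hilbert--Schmidt operators from $\fS$ to a separable Hilbert space $\mathfrak U$ with a conjugation. For instance, one can take $c_s=F_s^{1/2}$. Define $\cC:\fS\to L^2([0,t],\mathfrak U)$ and a Volterra operator $K$ on the latter space by
\begin{equation}\label{K}
 (\cC z)(s):=c_sz,\qquad(Ky)(s):=\frac12\int_0^sc_sHc_u^\rT y(u)\,du .
\end{equation}
Then
\[
 Q:=\int_0^tF_s\,ds=\cC^*\cC,\qquad L:=K+K^*=\tfrac12\cC H\cC^* .
\]
For $a>0$, let $h_a(x):=x\coth(ax)$, with $h_a(0):=1/a$.

\begin{lemma}\label{lem:volt}
The operator $N_t$ of Theorem~\ref{th:global} and the operator $Q$ satisfy
\begin{align}
 M(N_t)&=\cC^*(I+KK^*)^{-1}\cC,\label{Mtoe}\\
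 M(aQ)&=\cC^*h_a(L)^{-1}\cC .\label{Mqef}
\end{align}
\end{lemma}

\begin{proof}
The Volterra kernel in \eqref{K} has square integrable norm, so $I-K$ is invertible. By \eqref{SD}, the function $y(s):=c_sS_sz$ satisfies $y=\cC z+Ky$ and $z^*D_tz=\|y\|^2$. Hence,
\[
 D_t=\cC^*\Delta^{-1}\cC,\qquad\Delta:=(I-K)(I-K)^*=I+KK^*-L .
\]
It follows that
\[
 \cC(I+\tfrac12HD_t)=(I+L\Delta^{-1})\cC=(I+KK^*)\Delta^{-1}\cC .
\]
Multiply this by $\cC^*(I+KK^*)^{-1}$ on the left and by $(I+\frac12HD_t)^{-1}$ on the right. In view of \eqref{M}, the result is \eqref{Mtoe}. Formula \eqref{Mqef} follows from $\cC(\frac12HQ)=L\cC$ and $M(aQ)=Q\,h_a(\frac12HQ)^{-1}$.
\end{proof}

The comparison of \eqref{Mtoe} with \eqref{Mqef} involves the functions
\begin{equation}\label{apm}
 a_-(\kappa):=\frac1{1+\kappa^2},\qquad a_+(\kappa):=\max_{0\le b\le\kappa}\frac1{\kappa+b}\artanh\frac{\kappa+b}{1+b^2},
\end{equation}
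with $a_+(0):=1$. The second one is defined for $0\le\kappa<3/4$, because
\begin{equation}\label{threequarters}
 1+b^2-(\kappa+b)=(b-\tfrac12)^2+\tfrac34-\kappa .
\end{equation}

\begin{theorem}\label{th:sand}
Let $F:[0,t]\to\cQ_+$ be integrable, let $Q=\int_0^tF_s\,ds$, and let $\kappa\ge\|K\|$. Then
\[
 e^{a_-(\kappa)\phi_Q}\preceq R(t)^\dagger R(t).
\]
If $\kappa<3/4$, then also $R(t)^\dagger R(t)\preceq e^{a_+(\kappa)\phi_Q}$.
\end{theorem}

\begin{proof}
By Theorems~\ref{th:global}, \ref{th:order} and Lemma~\ref{lem:volt}, it suffices to prove
\begin{equation}\label{hh}
 h_{a_+}(L)\preceq I+KK^*\preceq h_{a_-}(L).
\end{equation}
This is trivial for $\kappa=0$, so let $\kappa>0$. The partial fraction expansion
\[
 h_a(x)=\frac1a+\sum_{j\ge1}\frac{2ax^2}{a^2x^2+\pi^2j^2}
\]
shows that $h_a(x)$ is an increasing concave function of $x^2$. In particular, $h_{a_-}\ge1+\kappa^2$, which gives the right inequality in \eqref{hh}.

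For the left one, take a unit vector $f$ and put $b:=\|K^*f\|\in[0,\kappa]$. Then $\|Lf\|\le\kappa+b$. The Jensen inequality for the spectral measure of $L^2$ and the definition of $a_+$ give
\[
 \ip f{h_{a_+}(L)f}\le h_{a_+}(\|Lf\|)\le h_{a_+}(\kappa+b)\le1+b^2=\ip f{(I+KK^*)f}.\qedhere
\]
\end{proof}

A complex $F$ with $\Re F\succeq0$ reduces to this case in the interaction picture. Let $O$ be the real path with $\dot O=\frac i2H(\Im F)O$. Replacing $F$ by $O^\rT(\Re F)O\in\cQ_+$ replaces $S$ by $O^{-1}S$ and leaves $D_t$ and $N_t$ unchanged.

\section{Penalties on the current system variables}\label{sec:spec}

The TOE $R_\theta$ of Section~\ref{sec:cost} is driven by the atom of mass $\theta\Pi$ at $(s,s)$. Accordingly, $c_s=\sqrt{\theta\Pi}\,C(s)$, the space $\mathfrak U$ is the range of $\Pi$ in $\C^n$, and $\phi_Q=\theta\varphi(t)$. By \eqref{CHC},
\begin{equation}\label{Kconv}
 (Ky)(s)=2i\theta\int_0^s\sqrt\Pi\,e^{(s-u)A}\Theta\sqrt\Pi\,y(u)\,du .
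\end{equation}
So $K/(i\theta)$ is a stable time-invariant system restricted to $[0,t]$. Its $H_\infty$ gain is
\begin{equation}\label{gamma}
 \gamma:=\sup_{\omega\in\R}\big\|2\sqrt\Pi\,(i\omega I_n-A)^{-1}\Theta\sqrt\Pi\big\| .
\end{equation}

\begin{theorem}\label{th:main}
Consider the OQHO \eqref{qsde} with $A$ Hurwitz. Let $\Pi\succeq0$ and $\theta>0$, and put $\theta_\pm:=\theta a_\pm(\theta\gamma)$, with $a_\pm$ from \eqref{apm} and $\gamma$ from \eqref{gamma}.
\begin{enumerate}
\item[(a)] For all $t\ge0$, $e^{\theta_-\varphi(t)}\preceq R_\theta(t)^\dagger R_\theta(t)$. Hence, $\Xi_{\theta_-}(t)\le E_\theta(t)$ in every state.
\item[(b)] If $\theta\gamma<3/4$, then $R_\theta(t)^\dagger R_\theta(t)\preceq e^{\theta_+\varphi(t)}$ for all $t\ge0$. Hence, $E_\theta(t)\le\Xi_{\theta_+}(t)$ in every state.
\end{enumerate}
These operator inequalities are optimal for any prescribed $\theta,\gamma>0$, in the following sense.
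\begin{enumerate}
\item[(c)] If $\theta'>\theta_-$, there are a stable OQHO with $n=m=2$ and a weight $\Pi$, with gain $\gamma$, such that for all sufficiently large $t$ no finite $c$ satisfies $e^{\theta'\varphi(t)}\preceq cR_\theta(t)^\dagger R_\theta(t)$.
\item[(d)] Let $\theta'>0$. Suppose that either $\theta\gamma<3/4$ and $\theta'<\theta_+$, or $\theta\gamma\ge3/4$. Then there are a stable OQHO with $n=m=2$ and a weight $\Pi$, with gain $\gamma$, such that for all sufficiently large $t$ no finite $c$ satisfies $R_\theta(t)^\dagger R_\theta(t)\preceq ce^{\theta'\varphi(t)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\kappa:=\theta\gamma$. By \eqref{Kconv} and the Plancherel theorem, $\|K\|\le\kappa$ for every $t$. Thus, (a) and (b) follow from Theorem~\ref{th:sand}.

For (c) and (d), put $a:=\theta'/\theta$ and $\Theta:=J_2/2$. Since $AJ_2+J_2A^\rT=(\Tr A)J_2$, every Hurwitz matrix $A$ of order two satisfies \eqref{qsde} with $B:=(-\frac12\Tr A)^{1/2}I_2$. As $B$ is invertible, every smooth function on $[0,t]$ is a trajectory $x_z$. So $\cC$ has dense range in $L^2([0,t],\mathfrak U)$. Let
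\[
 \Sigma_t:=I+KK^*-h_a(L).
\]
By Theorem~\ref{th:order} and Lemma~\ref{lem:volt}, the inequality in (c) would imply $\Sigma_t\preceq0$, and the inequality in (d) would imply $\Sigma_t\succeq0$.

We test $\Sigma_t$ on the constant functions $f_t:=t^{-1/2}v$, $v\in\mathfrak U$. Let $K_0:=-2i\theta\sqrt\Pi A^{-1}\Theta\sqrt\Pi$ be the integral of the kernel in \eqref{Kconv} over $\R_+$. This kernel decays exponentially. Hence, for every $v$,
\[
 \|Kf_t-K_0f_t\|\to0,\qquad\|K^*f_t-K_0^*f_t\|\to0\qquad(t\to\infty).
\]
Since $\|K\|\le\kappa$, the same holds for all polynomials in $K,K^*$ by induction. Uniform approximation of $h_a$ on $[-2\kappa,2\kappa]$ then gives
\begin{equation}\label{limit}
 \ip{f_t}{\Sigma_tf_t}\longrightarrow v^*\big(I+K_0K_0^*-h_a(K_0+K_0^*)\big)v .
\end{equation}

(c) Take $A:=\mu(J_2-I_2)$ with $\mu:=1/(2\gamma)$, and $\Pi:=\diag(1,0)$. The space $\mathfrak U$ is one-dimensional, and the transfer function in \eqref{gamma} is $-\mu/((i\omega+\mu)^2+\mu^2)$. Its modulus $\mu/\sqrt{4\mu^4+\omega^4}$ has maximum $\gamma$. Here, $K_0=-i\kappa$, so for $v=1$ the limit \eqref{limit} equals $1+\kappa^2-1/a$. This is positive, because $a>a_-(\kappa)$.

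(d) For $b\in(0,\kappa]$, take $A:=-\diag(\theta/\kappa,\theta/b)$ and $\Pi:=I_2$. The gain is $\kappa/\theta=\gamma$, and
\[
 K_0=i\begin{bmatrix}0&\kappa\\-b&0\end{bmatrix},\qquad K_0K_0^*=\diag(\kappa^2,b^2),\qquad(K_0+K_0^*)^2=(\kappa+b)^2I_2 .
\]
For $v=(0,1)^\rT$, the limit \eqref{limit} equals $1+b^2-h_a(\kappa+b)$. It is negative exactly when
\[
 \tanh\big(a(\kappa+b)\big)<\frac{\kappa+b}{1+b^2}.
\]
If $\kappa<3/4$ and $a<a_+(\kappa)$, this holds for some $b\in(0,\kappa]$, by \eqref{apm} and continuity. If $\kappa\ge3/4$, it holds with $b=1/2$ for every $a$, since the right-hand side is then at least $1$ by \eqref{threequarters}.
\end{proof}

For small $\kappa$, the function maximized in \eqref{apm} is $1-b^2+(\kappa+b)^2/3+O(\kappa^4)$. Therefore,
\[
 a_-(\kappa)=1-\kappa^2+O(\kappa^4),\qquad a_+(\kappa)=1+\tfrac12\kappa^2+O(\kappa^4).
\]
So the effect of time ordering is bounded by a relative change of order $(\theta\gamma)^2$ in the risk-sensitivity parameter, however long the horizon is.

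Part (a) passes the guarantees of the QEF on to the TOE cost for every $\theta>0$. The Markov inequality for the spectral distribution of $\varphi(t)$ gives the tail bound
\[
 \mathbf P(\varphi(t)\ge r)\le E_\theta(t)\exp\Big(-\frac{\theta r}{1+\theta^2\gamma^2}\Big).
\]
Next, let $\mathbf D(\sigma\|\rho)$ be the quantum relative entropy of an actual state $\sigma$ with respect to the nominal state $\rho$, in which the costs are evaluated. The inequality $\vartheta\Tr(\sigma\varphi(t))\le\mathbf D(\sigma\|\rho)+\ln\Xi_\vartheta(t)$ of \cite[Eq.~(52)]{VPJb}, used with $\vartheta=\theta_-$, gives
\[
 \Tr(\sigma\varphi(t))\le\Big(\frac1\theta+\theta\gamma^2\Big)\big(\mathbf D(\sigma\|\rho)+\ln E_\theta(t)\big).
\]

\section{Conclusion}\label{sec:conc}

For stable OQHOs, the correspondence of \cite{VPJ19} holds on arbitrary horizons as an identity of self-adjoint operators when the TOE is regular. This includes all integrable quadratic penalties with nonnegative real part. For general indefinite penalties, it holds locally, and its equations may have no solution later. The Cayley transform converts the correspondence into inequalities between the two risk-sensitive criteria with the same weight: a lower bound for all $\theta>0$ and an upper bound for $\theta\gamma<3/4$. Their optimality concerns bounds which are valid in all states and for all systems of a given gain. We have not determined the best parameters for a prescribed state, such as the invariant Gaussian state with vacuum input fields.

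\end{document}
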